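# The oracle complexity of relaxed quasiconvex minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $\min_{x\in X}\max_{y\in Y}f(x,y)$, where $f$ is 1-Lipschitz and $X\subseteq\mathbb R^n$, $Y\subseteq\mathbb R^m$ are closed convex subsets of the Euclidean unit balls. The sublevel sets of $f$ in $x$ and its strict superlevel sets in $y$ are assumed convex at a single known level $q$, which exceeds the optimal value by at least $\varepsilon$. An oracle returns the value of $f$ and a normal vector to one of these sets. The task is to find a point with objective value at most $q+\varepsilon$. We prove that its dimension-free complexity is $\varepsilon^{-3}$ up to logarithmic factors: a deterministic method makes $O(\varepsilon^{-3}\log^4(1/\varepsilon))$ calls, and in high dimension every randomized method needs $\Omega(\varepsilon^{-3})$. The exponent lies strictly between that of convex-concave problems, which is 2, and that of nested methods, which is 4. We also give a randomized method whose number of calls is linear in $n+m$ up to logarithmic factors.

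**Keywords:** minimax problems, convex sublevel sets, normal cones, star subdifferentials, oracle complexity, lower bounds

## 1. Introduction

A first-order optimality condition examines a function at one level only. This observation led Khanh, Quyen and Yao (2011) to relaxed quasiconvexity, in which only the sublevel set under consideration has to be convex. Lasserre (2010) made a related point about convex feasible sets described by nonconvex functions. Diem and Khanh (2014) used the relaxed hypothesis to obtain necessary and sufficient conditions, in terms of star subdifferentials, for minimizing the maximum of finitely many functions. In their Remark 1 they also formulated the general problem $\min_x\max_y f(x,y)$. We ask whether one convex level and its normal cones suffice to *solve* this general problem, and at what cost.

For minimization the relaxation costs nothing. Suppose that a convex sublevel set in $\mathbb R^n$ contains a ball of radius $\varepsilon$ centred in the unit ball. A point of this set is found with $O(\varepsilon^{-2})$ normal vectors by the relaxation method of Agmon (1954); see Kiwiel (2001) for quasiconvex minimization. The method of Levin (1965) and Newman (1965) needs $O(n\log(1/\varepsilon))$ of them.

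Convex-concave minimax problems are no harder. Their dimension-free complexity is of order $\varepsilon^{-2}$ (Nemirovski and Yudin, 1983), and cutting-plane methods solve them with nearly $n+m$ calls (Nemirovski, Onn and Rothblum, 2010; Jiang, Lee, Song and Wong, 2020). Without any convexity, even local solutions are intractable (Daskalakis, Skoulakis and Zampetakis, 2021; Bernasconi, Castiglioni, Celli and Hollender, 2026).

The convex-concave methods work by closing a duality gap. The minimax equality extends to quasiconvex-quasiconcave functions by the theorem of Sion (1958), but it fails when only one level is convex (Example 1 below). The standard remaining option is to solve an inner problem in $y$ for every trial point $x$, as in the cutting-set method of Mutapcic and Boyd (2009). This multiplies the two costs and gives $O(\varepsilon^{-4})$ or $O(nm\log^2(1/\varepsilon))$ calls. We know of no better published bound for the relaxed class.

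We show that neither product is optimal. Throughout, $f$ is Lipschitz, and the convex level is known and lies at least $\varepsilon$ above the optimal value. When the dimension is unrestricted, the complexity is $\varepsilon^{-3}$ up to logarithmic factors (Theorems 1 and 2). Thus, unlike for minimization, the relaxation has a price, namely one factor $1/\varepsilon$. When the cost is measured in terms of the dimension, a randomized method attains the convex-concave bound up to logarithmic factors (Theorem 3). All our bounds count oracle calls, not arithmetic operations.

Section 2 states the problem, reduces it to a geometric one and collects the known results that we use. Section 3 contains the three theorems and their proofs.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $B^n$ for the closed unit ball of $\mathbb R^n$. The orthogonal projection onto a subspace $S$ is $\Pi_S$, and $\mathcal N(\mu,\Sigma)$ is the Gaussian law with mean $\mu$ and covariance $\Sigma$. For a set $A$ and any point $x$, not necessarily in the closure of $A$, put
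$$N(A,x):=\{a:\langle a,u-x\rangle\le0\ \text{ for all }u\in A\}.$$
If $A$ is convex and $x\notin A$, this cone contains a nonzero vector. The star subdifferential of a function $g$ is $\partial^{\circledast}g(x):=N(\{g<g(x)\},x)$.

Let $X\subseteq B^n$ and $Y\subseteq B^m$ be nonempty, closed and convex. Let $f:2B^n\times2B^m\to\mathbb R$ satisfy $|f(x,y)-f(x',y')|\le|x-x'|+|y-y'|$. Our problem is
$$\text{(P)}\qquad\min_{x\in X}\max_{y\in Y}f(x,y).$$
The sets $X,Y$, a level $q$ and a number $\varepsilon\in(0,1/2]$ are given. We make two assumptions.

**(A1)** (relaxed quasiconvexity) All the sets $L(y):=\{x:f(x,y)\le q\}$ and $L^>(x):=\{y:f(x,y)>q\}$ are convex.

**(A2)** (regularity) There is $x^*\in X$ with $\max_{y\in Y}f(x^*,y)\le q-\varepsilon$.

A call of the *oracle* at $(x,y)$ returns $f(x,y)$ and a nonzero vector. This vector lies in $N(L(y),x)$ if $f(x,y)>q$, and in $N(L^>(x),y)$ otherwise. An *$\varepsilon$-solution* is a point $\bar x\in X$ with $\max_{y\in Y}f(\bar x,y)\le q+\varepsilon$.

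**Remark 1** (i) A quasiconvex-quasiconcave $f$ satisfies (A1) at every level. Nonzero elements of $\partial^{\circledast}f(\cdot,y)(x)$ and $\partial^{\circledast}(-f(x,\cdot))(y)$ are then admissible answers. Unlike quasiconvexity, (A1) survives multiplication of $f-q$ by an arbitrary positive function.

(ii) Assumption (A2) is a quantitative counterpart of the regularity condition (iv) in Theorem 1 of Diem and Khanh (2014). If $q$ exceeds the optimal value by exactly $\varepsilon$, an $\varepsilon$-solution is optimal within $2\varepsilon$.

Put $\delta:=\varepsilon/4$, $X_\delta:=X+\delta B^n$, $Y_\delta:=Y+\delta B^m$, and
$$W:=\{(x,y)\in\mathbb R^n\times Y_\delta:\ x\notin X_\delta\ \text{ or }\ f(x,y)>q\},$$
$$W(x):=\{y:(x,y)\in W\},\qquad K(y):=\{x:(x,y)\notin W\}.$$
A point $\hat x$ is called *safe* if there is no $s\in B^m$ with $B(\hat x,\delta)\times B(s,\delta)\subseteq W$.

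**Lemma 1** *Let* (A1) *and* (A2) *hold.*

*(i) All the sets $W(x)$ and $K(y)$ are convex, $W(x)\subseteq2B^m$, and $B(x^*,\delta)\subseteq K(y)$.*

*(ii) For any $(x,y)\in\mathbb R^n\times\mathbb R^m$, at most one oracle call yields either a nonzero $a\in N(K(y),x)$, called an $x$-cut, or a nonzero $b\in N(W(x),y)$, called a $y$-cut.*

*(iii) The projection $\bar x$ of a safe point $\hat x$ onto $X$ is an $\varepsilon$-solution.*

*Proof.* (i) The set $W(x)$ is $Y_\delta$ or $Y_\delta\cap L^>(x)$, and $K(y)$ is $\mathbb R^n$ or $X_\delta\cap L(y)$. On $B(x^*,\delta)\times Y_\delta$ we have $f\le q-\varepsilon+2\delta\le q$.

(ii) If $y\notin Y_\delta$, separate $y$ from $Y_\delta$. If $y\in Y_\delta$ and $x\notin X_\delta$, separate $x$ from $X_\delta$. Otherwise call the oracle.

(iii) For $s\in Y$, take $(x',y')\in B(\hat x,\delta)\times B(s,\delta)$ outside $W$. Since $y'\in Y_\delta$, we have $x'\in X_\delta$ and $f(x',y')\le q$. Projections are nonexpansive, so $|\bar x-x'|\le2\delta$. Hence $f(\bar x,s)\le q+3\delta$. □

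The operation in (ii) is called a *query*. We shall use the following known facts.

**(F1)** Gaussian laws and uniform laws on convex bodies are log-concave.- Log-concavity is preserved by products, by affine maps and by conditioning on convex sets of positive probability. For convex $P$, the function $y\mapsto\mathcal N(y,\sigma^2I)(P)$ is log-concave (Prékopa, 1973).
- A real random variable $Z$ with a log-concave density satisfies $1/e\le\Pr(Z\le\mathbb EZ)\le1-1/e<e^{-2/5}$ (Grünbaum, 1960; Lovász and Vempala, 2007).

**(F2)** If finitely many compact convex sets cover a Euclidean ball of radius $r$, the sum of their inradii is at least $r$ (Kadets, 2005).

**(F3)** For probability laws $\nu,\pi$ and an event $E$, the relative entropy satisfies $\nu(E)\log(1/\pi(E))\le\mathrm{KL}(\nu\|\pi)+\log2$. This is the data-processing inequality for the indicator of $E$.

**(F4)** Let $\Delta_k$ be the probability simplex in $\mathbb R^k$ and let $F_1,\dots,F_k\subseteq\Delta_k$ be closed. If every $\lambda\in\Delta_k$ lies in some $F_t$ with $\lambda_t>0$, the sets have a common point (Knaster, Kuratowski and Mazurkiewicz, 1929).

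**(F5)** Let $C$ be a convex subset of a ball of radius $r$ in $\mathbb R^m$. The points $y\in C$ with $B(y,t)\not\subseteq C$ occupy at most the fraction $mt/r$ of that ball. This follows from the coarea formula, because every inner parallel body of $C$ has surface area at most that of the ball.

## 3. Oracle complexity of the minimax problem (P)

**Theorem 1** *(dimension-free upper bound). Under* (A1) *and* (A2)*, a deterministic method finds an $\varepsilon$-solution with at most $C\varepsilon^{-3}\log^4(1/\varepsilon)$ oracle calls, where $C$ is an absolute constant.*

*Proof.* By Lemma 1 it suffices to find a safe point. Put
$$\ell:=\log(1/\delta),\qquad J:=\lfloor\log_2(1/\delta)\rfloor+1,\qquad\theta:=2J^2\delta,\qquad k:=\lceil\theta/\delta^2\rceil=O(\ell^2/\delta).$$

The method works in epochs. During an epoch it repeatedly queries a current pair $(x,y)$. An $x$-cut moves only $x$, and a $y$-cut moves only $y$. The epoch is *completed* when $y$ finishes the procedure of Step 1. It is *interrupted* if, before that, $x$ moves too far from the centre of the epoch, as specified in Step 3. After $k$ completed epochs, the method returns the average of the centres of these $k$ epochs.

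The idea is as follows. The moves of $y$ ensure that every ball $B(s,\delta)$ with $s\in B^m$ contains a single point that violates a cut from each completed epoch. The moves of $x$ ensure that its displacements in different epochs nearly cancel when they are averaged.

*Step 1: the moves of $y$.* Let $\mathcal R$ be the set of integer powers of 2 in $(2/\sqrt k,4]$, and put
$$D:=k|\mathcal R|,\qquad p:=D+2k,\qquad\lambda:=\frac{\delta}{8k^2},\qquad\kappa:=\frac12\Big(\frac{\lambda}{3\sqrt p}\Big)^p.$$
Let $M$ be the least positive integer with
$$M\ge6144\,\delta^{-2}\log(2M),\qquad M\ge10\big(1+2\log(1/\kappa)+D\log(kM)\big).\tag{1}$$
Since $D=O(\ell^3/\delta)$ and $\log(1/\kappa)=O(\ell^4/\delta)$, we have $M=O(\ell/\delta^2)$.

We maintain a subspace $S\subseteq\mathbb R^m$, initially $\{0\}$. In an epoch, $y$ performs one *run* for each $R\in\mathcal R$. Each run adds at most one vector to $S$. The vectors added in an interrupted epoch are removed, so $\dim S\le D$ at all times.

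In the run for $R$, put
$$\sigma:=2R/\sqrt M\le1,\qquad\pi:=\mathcal N(0,16\,\Pi_S+\sigma^2\Pi_{S^\perp}).$$
Start with $P=\mathbb R^m$. The current $y$ is the mean of $\pi$ conditioned on $P$. A $y$-cut $b$ adds the constraint $\langle b,\cdot-y\rangle\le0$ to $P$. The run ends after $M$ such cuts, and then $\pi(P)\le e^{-2M/5}$ by (F1).

For the final polyhedron $P$, let $\nu_v:=\mathcal N(v,\sigma^2I)$ and $Z:=\{v:\nu_v(P)\ge\kappa\}$. By (F1), $Z$ is convex. We claim that it misses the convex set
$$Q:=\{v:|\Pi_Sv|\le4,\ |\Pi_{S^\perp}v|\le R\}.$$
For one-dimensional laws $\nu'=\mathcal N(\mu,\sigma^2)$ and $\pi'=\mathcal N(0,\beta^2)$ with $\sigma\le\beta$,
$$\int\Big(\frac{d\nu'}{d\pi'}\Big)^2d\pi'=\frac{\beta^2}{\sigma\sqrt{2\beta^2-\sigma^2}}\exp\frac{\mu^2}{2\beta^2-\sigma^2}\le\frac\beta\sigma e^{\mu^2/\beta^2}.$$
Multiply these bounds over the coordinates, and note that $4/\sigma\le kM$. For $v\in Q$, the Cauchy–Schwarz inequality and (1) give
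$$\nu_v(P)^2\le\pi(P)\,(4/\sigma)^De^{1+M/4}<\kappa^2,$$
which proves the claim.

It follows that there is $w\in S^\perp$, of norm 0 or 1, with
$$\langle w,v\rangle\ge R\quad\text{for all }v\in Z\cap2B^m.\tag{2}$$
Indeed, if $Z\cap2B^m$ is empty, take $w=0$. Otherwise, separation gives $g\ne0$ with $\langle g,v\rangle\ge4|\Pi_Sg|+R|\Pi_{S^\perp}g|$ on $Z$. On $Z\cap2B^m$ we then have
$$\langle\Pi_{S^\perp}g,v\rangle\ge2|\Pi_Sg|+R|\Pi_{S^\perp}g|>0,$$
and we obtain $w$ by normalizing $\Pi_{S^\perp}g$. This $w$ is the vector added to $S$.

Denote by $P_{i,R}$ and $w_{i,R}$ the results of the runs in the $i$-th completed epoch, and put $P_i:=\bigcap_RP_{i,R}$. The nonzero vectors $w_{i,R}$ are orthonormal.

*Step 2: for every $s\in B^m$, some $y\in B(s,\delta)$ lies outside all of $P_1,\dots,P_k$.* Call $i$ *thin* if $P_i\cap B(s,\delta/2)$ contains no ball of radius $\delta/(4k)$. By (F2), some $s'\in B(s,\delta/2)$ lies outside $P_i$ for all thin $i$. For each thin $i$, select a constraint of $P_i$ violated by $s'$. Define $\rho_i>0$ by
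$$\rho_i^2:=\frac1k+\sum_{R\in\mathcal R}\langle w_{i,R},s'\rangle^2.$$
Bessel's inequality gives $\sum_i\rho_i^2\le1+|s'|^2<3$. Choose $R_i\in\mathcal R$ with $2\rho_i<R_i\le4\rho_i$, and put
$$\sigma_i:=2R_i/\sqrt M,\qquad d_i:=\sigma_i\sqrt{8\log(2M)}.$$
By (1),
$$\sum_id_i^2\le1536\log(2M)/M\le\delta^2/4.\tag{3}$$

Start from $y=s'$ and treat the indices that are not thin one at a time. For the index $i$, let $E$ be the orthogonal complement of the final $S$, the normals of the constraints already selected, and the displacements already made. Its codimension is at most $p$. We shall find $u\in E$ with $|u|\le d_i$ and $y+u\notin P_{i,R_i}$. We then replace $y$ by $y+u$ and select a violated constraint of $P_{i,R_i}$.

Selected constraints remain violated afterwards. The displacements are mutually orthogonal, so (3) keeps $y$ in $B(s',\delta/2)\subseteq B(s,\delta)$. Thus only the existence of $u$ needs proof.

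Suppose that $P:=P_{i,R_i}$ contains $y+d_i(E\cap B^m)$. As $i$ is not thin, $P$ also contains a ball $B(y_0,\delta/(4k))\subseteq B(s,\delta/2)$. Put $v:=y+(y_0-y)/(2k)$. By convexity,
$$v+\tfrac12d_i(E\cap B^m)+\lambda B^m\subseteq P.$$
Let $g$ have law $\mathcal N(0,\sigma_i^2I)$. Then $v+g\in P$ whenever the following two independent events occur.

- We have $\langle b,\Pi_Eg\rangle\le\frac12d_i|\Pi_Eb|$ for each of the $M$ normals $b$ of $P$. This has probability at least $1-Me^{-d_i^2/(8\sigma_i^2)}=1/2$.
- We have $|\Pi_{E^\perp}g|\le\lambda$. It suffices that each of at most $p$ coordinates is at most $\lambda/\sqrt p$ in absolute value. Since $\sigma_i\le1$, the probability is at least $(\lambda/(3\sqrt p))^p$.

So $v$ belongs to the set $Z$ of this run. Also $|v|\le2$ and $y-s'\in S^\perp$. Now (2) gives the contradiction
$$R_i\le\langle w_{i,R_i},v\rangle\le\langle w_{i,R_i},s'\rangle+|v-y|\le2\rho_i<R_i.$$

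*Step 3: the moves of $x$ within an epoch.* We maintain positive definite matrices $I=\Sigma_0\succeq\Sigma_1\succeq\cdots$, where the index counts completed epochs. Consider an epoch that follows $i$ completed ones. Put $\Sigma:=\Sigma_i$ and $\|v\|:=|\Sigma^{-1/2}v|\ge|v|$. The centre $z$ of the epoch will be defined in Step 4.

Start from $x_0=z$. An $x$-cut $a$ at $x_t$ produces the constraint $\langle a,\cdot-x_t\rangle\le-\delta|a|$, which $x^*$ satisfies by Lemma 1(i). Let $x_{t+1}$ be the $\|\cdot\|$-nearest point to $z$ that satisfies all constraints of this epoch. Then $\|x_{t+1}-x_t\|\ge\delta$, and the projection inequality gives
$$\|x_{t'}-x_t\|^2\le\|x_{t'}-z\|^2-\|x_t-z\|^2\qquad(t<t').\tag{4}$$

The epoch is interrupted as soon as $\|x_t-z\|>\sqrt\delta$. By (4), an epoch has at most $1/\delta+1$ $x$-cuts. At an interruption, the vector $c:=\Sigma^{-1}(x_t-z)/\|x_t-z\|$ satisfies
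$$\langle c,\Sigma c\rangle=1,\qquad\langle c,x^*-z\rangle\ge\sqrt\delta.\tag{5}$$

Suppose instead that the epoch is completed, with points $x_0,\dots,x_T$. Then $T\le1/\delta<2^J$. For each dyadic interval $H=[h2^j,(h+1)2^j]\subseteq[0,T]$ with $0\le j<J$, let $v_H$ be the increment of $x_t$ over $H$. Put
$$A:=J\sum_Hv_Hv_H^{\top}.$$
Each $x_t-z$ is a sum of at most $J$ distinct increments $v_H$. For fixed $j$, (4) bounds the sum of the numbers $\|v_H\|^2$ by $\delta$. Therefore
$$\langle u,x_t-z\rangle^2\le\langle u,Au\rangle\quad\text{for all }u\text{ and }t,\qquad\operatorname{tr}(\Sigma^{-1}A)\le J^2\delta=\theta/2.\tag{6}$$
Set $A_{i+1}:=A$ and $\Sigma_{i+1}:=\Sigma_i-A_{i+1}/\theta$. The trace bound shows that $\Sigma_{i+1}$ is positive definite and that
$$\det\Sigma_{i+1}\ge\tfrac12\det\Sigma_i,\qquad A_1+\dots+A_{i+1}\preceq\theta I.\tag{7}$$

*Step 4: the centres.* Let $G$ be the least positive integer with
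$$2G/5>2\delta^{-1}\log(2G)+k+2,$$
so that $G=O(\ell^2/\delta)$. Put $\tau^2:=\delta/(2\log(2G))$.

We use an auxiliary Gaussian walk, only to compute means. Let $\xi_0\sim\mathcal N(0,\tau^2I)$ and $\eta_j\sim\mathcal N(0,\tau^2(\Sigma_{j-1}-\Sigma_j))$ be independent, and put $\xi_i:=\xi_0+\eta_1+\dots+\eta_i$. The variable $\eta_j$ is introduced when $\Sigma_j$ becomes known.

The centre $z$ of an epoch that follows $i$ completed ones is the mean of $\xi_i$, conditioned on all events recorded so far. If this epoch is interrupted, we record the event $\langle c,\xi_i-z\rangle\ge0$, with $c$ from (5).

We claim that there are fewer than $G$ interruptions. Suppose that the $G$-th occurs after $j\le k$ completed epochs. Regard all centres, matrices and vectors $c$ produced so far as fixed. Let $\pi$ be the law of $(\xi_0,\eta_1,\dots,\eta_j)$, and let $\mathcal E$ be the intersection of the $G$ recorded events. By (F1), $\pi(\mathcal E)\le e^{-2G/5}$.

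Define a second law $\nu$. The variables $\eta_1,\dots,\eta_j$ are distributed as before, and conditionally on them
$$\xi_0\sim\mathcal N(x^*-\eta_1-\dots-\eta_j,\ \tau^2\Sigma_j).$$
Under $\nu$ we have $\xi_i\sim\mathcal N(x^*,\tau^2\Sigma_i)$ for every $i\le j$. By (5), each recorded event fails with probability at most $e^{-\delta/(2\tau^2)}=1/(2G)$. Hence $\nu(\mathcal E)\ge1/2$.

The formula for the relative entropy of Gaussian laws, averaged over the variables $\eta_i$, and (7) give
$$2\,\mathrm{KL}(\nu\|\pi)=\operatorname{tr}\Sigma_j-n-\log\det\Sigma_j+\frac{|x^*|^2}{\tau^2}+\operatorname{tr}(I-\Sigma_j)\le\frac1{\tau^2}+k.$$
By (F3), $2G/5\le\tau^{-2}+k+2$. This contradicts the choice of $G$.

*Step 5: conclusion.* The method stops after at most
$$(G+k)\,(|\mathcal R|M+1/\delta+1)=O(\ell^4/\delta^3)$$
queries. Let $z_1,\dots,z_k$ be the centres of the completed epochs, and let $\hat x$ be their average.

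Given $s\in B^m$, take $y$ from Step 2. For each $i$, it violates a $y$-cut obtained at some point $x^{(i)}$ of the $i$-th completed epoch. Thus $y\notin W(x^{(i)})$, that is, $x^{(i)}\in K(y)$. The average $x'$ of the points $x^{(i)}$ lies in $K(y)$ by convexity. For every unit vector $u$, (6) and (7) yield
$$\langle u,x'-\hat x\rangle^2\le\frac1k\sum_{i=1}^k\langle u,x^{(i)}-z_i\rangle^2\le\frac\theta k\le\delta^2.$$
So $(x',y)$ lies in $B(\hat x,\delta)\times B(s,\delta)$ and not in $W$. Hence $\hat x$ is safe. □

**Remark 2** Several devices in this proof are classical. The projections in Step 3 are those of Haugazeau (1968). The dyadic estimate (6) is the Rademacher–Menshov argument. Shrinking the steps in directions already used is the idea of space dilation, see Shor (1985). Cutting through conditional means is the principle of Levin (1965) and Newman (1965).

The method uses about $1/\varepsilon$ epochs of about $1/\varepsilon^2$ queries each. The next proof builds a problem with $1/\varepsilon$ stages, each hidden behind its own inner problem of cost $1/\varepsilon^2$.

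**Theorem 2** *(dimension-free lower bound). Let $\varepsilon\le1/48$, $n=m\ge\varepsilon^{-20}$, $X=Y=B^n$ and $q=0$. Consider any method, possibly randomized, that makes fewer than $10^{-4}\varepsilon^{-3}$ calls. There are a 1-Lipschitz $f$ satisfying* (A1) *and* (A2)*, and an oracle for $f$, for which the method fails to return an $\varepsilon$-solution with probability at least $3/4$.*

*Proof. Step 1: the function.* Put
$$k:=\Big\lfloor\frac1{48\varepsilon}\Big\rfloor,\qquad M:=\Big\lfloor\frac1{49\varepsilon^2}\Big\rfloor,\qquad T:=kM\ge10^{-4}\varepsilon^{-3},\qquad\gamma:=\frac{\varepsilon}{2T^2}.$$
Divide $\{1,\dots,T\}$ into consecutive blocks $I_1,\dots,I_k$ of size $M$. For $w\in\mathbb R^T$ define $h(w)\in\mathbb R^{k+1}$, and for $\lambda\in\Delta_{k+1}$ define $z(\lambda)\in\mathbb R^k$, by
$$h_t(w):=\min_{i\in I_t}\big(w_i-2\gamma(T+1-i)\big)\quad(t\le k),\qquad h_{k+1}(w):=0,$$
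$$z(\lambda)_s:=\frac1{\sqrt k}\sum_{t>s}\lambda_t.$$
Let $C:=\varepsilon B^k+[-\gamma,\gamma]^k\subseteq2\varepsilon B^k$, and
$$\Omega:=\{(z,w):\langle\lambda,h(w)\rangle>0\ \text{ for all }\lambda\in\Delta_{k+1}\text{ with }z-z(\lambda)\in C\}.$$

The set $\Omega$ is open. Its sections in $w$ are convex, because each $h_t$ is concave. For fixed $w$, the section of its complement is the convex set
$$\{z(\lambda):\langle\lambda,h(w)\rangle\le0\}+C.\tag{8}$$
This set contains $B(z^*,\varepsilon)$, where $z^*:=z(e_{k+1})$ is a unit vector. Here $e_i$ denotes a standard basis vector.

Let $f_0:=\operatorname{dist}(\cdot,\Omega^c)-\operatorname{dist}(\cdot,\Omega)$, with distances taken in the norm $|z|+|w|$. This signed distance is 1-Lipschitz and is positive exactly on $\Omega$. Moreover, $f_0(z^*,\cdot)\le-\varepsilon$. Hence, for any matrices $U\in\mathbb R^{n\times k}$ and $V\in\mathbb R^{n\times T}$ with orthonormal columns,
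$$f(x,y):=f_0(U^\top x,V^\top y)$$
satisfies (A1) and (A2), with $x^*=Uz^*$.

*Step 2: if $|z_k|\le\gamma$, then $f_0(z,w)>\varepsilon$ for some unit vector $w$.* Let $\Lambda:=\{\lambda\in\Delta_{k+1}:|z(\lambda)-z|\le3\varepsilon\}$. It suffices to find a unit $w$ such that $\langle\lambda,h(w')\rangle>0$ for all $\lambda\in\Lambda$ and $w'\in B(w,\varepsilon)$, because then $B(z,\varepsilon)\times B(w,\varepsilon)\subseteq\Omega$. We may assume that $\Lambda$ is nonempty.

Fix an element of $\Lambda$, and let $a$ be the vector of its first $k$ coordinates. Its last coordinate is at most $4\varepsilon\sqrt k\le1/2$, so $|a|\ge1/(2\sqrt k)$. For any $\lambda$ and $t\le k$ we have $\lambda_t=\sqrt k\,(z(\lambda)_{t-1}-z(\lambda)_t)$, where $z(\lambda)_0:=1/\sqrt k$. Hence the vector $a'$ of the first $k$ coordinates of any $\lambda\in\Lambda$ satisfies
$$|a'-a|\le12\varepsilon\sqrt k\le|a|/2.$$

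Put $w_i:=a_t/(|a|\sqrt M)$ for $i\in I_t$. Then $|w|=1$. For $w'\in B(w,\varepsilon)$, the vector $(h_t(w'))_{t\le k}$ is within $\varepsilon+2\gamma T\sqrt k\le2\varepsilon$ of $a/(|a|\sqrt M)$. Since $1/\sqrt M\ge7\varepsilon$,
$$\langle\lambda,h(w')\rangle\ge\frac{|a|}{2\sqrt M}-3\varepsilon|a|>0.$$

*Step 3: the oracle.* For $0\le j<T$, let $t(j)$ be the index of the block containing $j+1$. Call $(z,w)$ *$j$-low* if $|w_i|\le\gamma$ for all $i>j$ and $|z_s|\le\gamma$ for all $s\ge t(j)$. We claim that at such a point $f_0$ has an admissible answer of one of two kinds:

- a normal in the variable $z$, supported on the first $t(j)-1$ coordinates;
- a normal in the variable $w$, supported on the first $j+1$ coordinates.

Write $t=t(j)$. Among the numbers $w_i-2\gamma(T+1-i)$, the one with index $j+1$ is negative and does not exceed any later one. Consequently $h_t(w)\le h_s(w)$ for $t<s\le k+1$. Also, for $s\le t$, the minimum defining $h_s(w)$ is attained at an index $i(s)\le j+1$.

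Let $z'=z(\lambda)+c$ be the point nearest to $z$ in
$$\{z(\lambda):\langle\lambda,h(w)\rangle\le0\}+[-\gamma,\gamma]^k.$$
Transfer the weights $\lambda_s$ with $s>t$ to $\lambda_t$, and replace $c_s$ by $z_s$ for $s\ge t$. The new point lies in the same set. It agrees with $z'$ in the first $t-1$ coordinates and with $z$ in the others, so it equals $z'$ by uniqueness of the nearest point. Thus $z-z'$ is supported on the first $t-1$ coordinates, and we may take $\lambda$ supported on $\{1,\dots,t\}$.

If $|z-z'|>\varepsilon$, then $(z,w)\in\Omega$, and $z-z'$ is a normal at $z$ to the set (8).

Otherwise $z-z(\lambda)\in C$, so $(z,w)\notin\Omega$. Every $w'$ with $(z,w')\in\Omega$ then satisfies
$$0<\langle\lambda,h(w')-h(w)\rangle\le\sum_{s\le t}\lambda_s(w'_{i(s)}-w_{i(s)}).$$
Hence the nonzero vector $-\sum_{s\le t}\lambda_se_{i(s)}$ is admissible. This proves the claim.

If $(U^\top x,V^\top y)$ is $j$-low for some $j$, the oracle for $f$ uses the least such $j$ and multiplies this answer by $U$ or $V$. Elsewhere it gives any admissible answer.

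*Step 4: random frames.* Fix the random choices of the method. Add dummy calls so that there are $T-1$ of them, and regard the output, paired with $y=0$, as call number $T$. Choose $U$ and $V$ independently and uniformly.

After call number $j<T$, made at $(x,y)$, reveal $U^\top x$, $V^\top y$, the first $j$ columns of $V$ and the first $t(j)-1$ columns of $U$. If this call is $(j-1)$-low, the revealed data determine the answer of the oracle, by Step 3. If it is not, stop the experiment.

Let $F$ be the span of the past points $y$ and the revealed columns of $V$, so that $\dim F\le2T$. Orthogonal maps that fix $F$ pointwise do not change the revealed data. They therefore preserve the conditional law of $V$. Let $u$ be the normalized component of the next point $y$ orthogonal to $F$, or $0$ if that component vanishes. For every unrevealed column $v$,
$$\mathbb E\langle u,v\rangle^2\le1/(n-2T).$$
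The same argument applies to $U$ and the points $x$.

There are at most $2T^2$ such squares in all, and $n-2T\ge64T^2/\gamma^2$. By Markov's inequality, their sum is at most $\gamma^2/8$ with probability at least $3/4$.

On this event, $|\Pi_Fv|\le\gamma/2$ holds at all times for every unrevealed column $v$. We check this by induction. Adding a point $y$ to $F$ increases $|\Pi_Fv|^2$ by $\langle u,v\rangle^2$. Revealing another column $v'$ increases it by
$$\frac{\langle\Pi_Fv',\Pi_Fv\rangle^2}{1-|\Pi_Fv'|^2}\le2(\gamma/2)^4,$$
since $\langle v',v\rangle=0$. The total is at most $\gamma^2/8+T\gamma^4/8\le\gamma^2/4$.

Each point $y$ has norm at most 2 and lies in $F$ once it has been added. Hence $|\langle y,v\rangle|\le\gamma$, and likewise for $x$. So call number $j$ is $(j-1)$-low for every $j\le T$. In particular, the output $\bar x$ satisfies $|(U^\top\bar x)_k|\le\gamma$, and by Step 2 it is not an $\varepsilon$-solution. Averaging over the random choices of the method yields one pair $(U,V)$ for which failure has probability at least $3/4$. □

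**Remark 3** The minimum of coordinates in $h_t$ is the hard function of Nemirovski and Yudin (1983). Chains of successive differences occur in lower bounds for bilinear problems, see Ouyang and Xu (2021). The use of random frames follows Woodworth and Srebro (2016). What is specific to (A1) is that the two costs multiply. Step 2 works even when $|a|$ is small, because (A1) lets us replace the payoff $\langle\lambda,h(w)\rangle$ by a signed distance, which does not shrink with $|a|$.

Before turning to bounds in terms of the dimension, we show that Sion's theorem cannot be applied under (A1).

**Example 1** (the minimax equality fails). Let $X=Y=[-1,1]$, $q=0$, $0<\eta<1/3$, and
$$f(x,y):=\tfrac12\max\{1-2|x|,\ xy+\eta\}.$$
Here $L(y)=\{x:|x|\ge1/2,\ xy\le-\eta\}$ is an interval or is empty. The set $L^>(x)$ is the whole domain if $|x|<1/2$, and is $\{y:xy>-\eta\}$ otherwise. So (A1) holds. However, $\min_X\max_Yf\ge1/6$, while the choices $x=\pm1/2$ give $\max_Y\min_Xf\le\eta/2$.

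In this example the sets $L^>(x)$ have a tiny intersection, but each covers at least half of one fixed interval. A property of this kind holds in general and replaces the minimax equality in the next proof.

**Theorem 3** *(upper bound in terms of the dimension). Under* (A1) *and* (A2)*, a randomized method finds an $\varepsilon$-solution with probability at least $1-\varepsilon$, using at most*
$$C(n+m)\log^2\frac1\varepsilon\,\log\frac{n+m}\varepsilon$$
*oracle calls, where $C$ is an absolute constant.*

*Proof.* Put $\tau:=\delta/1400$ and $\alpha:=\tau\delta/2$. The set $W_\alpha(x):=\bigcap_{x'\in B(x,\alpha)}W(x')$ is convex. Call $x$ *$\sigma$-good* if $W_\alpha(x)$ contains no ball of radius $\sigma$. The point $x^*$ is $\sigma$-good for every $\sigma>0$.

*Step 1: a substitute for the minimax equality.* Suppose that $\operatorname{conv}\{x_1,\dots,x_k\}$ contains no $\sigma$-good point. We claim that there is $s^*\in2B^m$ such that each $W(x_t)$ covers at least the fraction $1/k$ of the volume of $B(s^*,\sigma)$.

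For each $x$ in the hull, choose $s_x$ with $B(x,\alpha)\times B(s_x,\sigma)\subseteq W$. Cover the hull by the interiors of finitely many balls $B(x,\alpha)$, and combine the corresponding points $s_x$ by a partition of unity. Since the sets $W(x)$ are convex, this gives a continuous map $s$ with $B(s(x),\sigma)\subseteq W(x)$.

For $\lambda\in\Delta_k$, put $x_\lambda:=\sum_t\lambda_tx_t$. Convexity of the sets $K(y)$ gives $W(x_\lambda)\subseteq\bigcup_{\lambda_t>0}W(x_t)$. So (F4) applies to the closed sets
$$F_t:=\{\lambda:W(x_t)\text{ covers at least }1/k\text{ of }B(s(x_\lambda),\sigma)\}.$$
A common point $\lambda$ gives $s^*=s(x_\lambda)$.

*Step 2: the method.* Let $J$ be the least integer with $(3/4)^J\le\delta/2$. Put
$$k:=\lceil3n\log(1/\alpha)\rceil,\qquad\Gamma:=((n+m)/\delta)^{C_0},\qquad\sigma_j:=\delta\,\Gamma^{2(j-J)},$$
$$M:=\lceil3m\log(3m/\sigma_0)+3k\log(2ek)\rceil.$$
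Since $M$ grows only linearly with $C_0$, a large absolute constant $C_0$ ensures that
$$\Gamma\ge2km,\qquad J(k+M)m/\Gamma\le\varepsilon.\tag{9}$$

There are $J$ rounds, numbered from 0. At the start of round $j$ we have a centre $c$ and the radius $R:=(3/4)^j$. We maintain the following invariant: $B(c,R)$ contains a $\sigma_j$-good point. It holds initially with $c=0$.

In round $j$, put $\sigma:=\sigma_{j+1}$ and $r:=\Gamma\sigma_j=\sigma/\Gamma$. The current point $x_t$, for $t=1,2,\dots$, is the centroid of the part of $B(c,0.72R)$ that satisfies the earlier $x$-cuts $\langle a_i,\cdot-x_i\rangle\le0$ of this round.

To choose $y$, take independent auxiliary variables: $\xi$ uniform on $3B^m$, and $\eta_1,\dots,\eta_k$ uniform on $(1+1/m)\sigma B^m$. While the current point is $x_t$, proceed as follows.

1. Let $\bar y$ be the mean of $\xi+\eta_t$, conditioned on the events recorded in this round.
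2. Sample $y$ uniformly from $B(\bar y,r)$ and query $(x_t,y)$.
3. On an $x$-cut $a_t$, pass to $x_{t+1}$. On a $y$-cut $b$, record the event $\langle b,\xi+\eta_t-\bar y\rangle\le0$.

The round ends after $M$ $y$-cuts or $k$ $x$-cuts, whichever comes first. In the first case, $c$ is kept. In the second, $c$ is replaced by its projection $c'$ onto
$$Q:=\{x:\langle a_t,x-x_t\rangle\le-\alpha|a_t|,\ t=1,\dots,k\}.$$
If $Q$ is empty or $|c'-c|>1.01R$, the method stops and fails. Thus all centres satisfy $|c|\le4.04$.

*Step 3: a round that ends with $M$ $y$-cuts.* By (F1), the recorded events have joint probability at most $e^{-2M/5}$. Suppose that the hull of the queried points $x_t$ contains no $\sigma$-good point, and take $s^*$ from Step 1. By (F5) and (9), each set
$$C_t:=\{v\in B(s^*,\sigma):B(v,r)\subseteq W(x_t)\}$$
covers at least $1/(2k)$ of $B(s^*,\sigma)$.

If $\xi+\eta_t\in C_t$, then all events recorded at $x_t$ occur, because $|y-\bar y|\le r$ in every query. Given any value of $\xi$ in $B(s^*,\sigma/m)$, the inclusions $\xi+\eta_t\in C_t$ are independent, and each has probability at least $(1+1/m)^{-m}/(2k)\ge1/(2ek)$. So the joint probability is at least
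$$(\sigma/(3m))^m(2ek)^{-k}\ge e^{-M/3},$$
a contradiction. Hence $B(c,0.72R)$ contains a $\sigma_{j+1}$-good point, and the invariant is preserved.

*Step 4: a round that ends with $k$ $x$-cuts.* Fix, at the start of the round, a $\sigma_j$-good point $\tilde x\in B(c,R)$. By (F5), each sampled $y$ falls in $W_\alpha(\tilde x)$ with conditional probability at most $m\sigma_j/r=m/\Gamma$. Suppose that none does.

For each sampled $y$, the convex set $K(y)$ then contains a point of $B(\tilde x,\alpha)$. It also contains $B(x^*,\delta)$. Since $\tau\delta=2\alpha$,
$$B(x',\alpha)\subseteq K(y),\qquad\text{where }x':=(1-\tau)\tilde x+\tau x^*.$$
So $x'\in Q$. Moreover, $|x'-\tilde x|\le7\tau\le R/100$, because $R>\delta/2$.

By (F1) and the choice of $k$, the part of $B(c,0.72R)$ that satisfies all $k$ cuts contains no ball of radius $\alpha$. As $\alpha\le R/100$, the set $Q$ misses $B(c,0.71R)$. The projection inequality now gives $|c'-c|\le1.01R$ and
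$$|x'-c'|^2\le(1.01R)^2-(0.71R)^2<(0.72R)^2.$$
Thus $\tilde x\in B(c',3R/4)$. A $\sigma_j$-good point is also $\sigma_{j+1}$-good, so the invariant is preserved.

*Step 5: conclusion.* By (9), the invariant survives all rounds with probability at least $1-\varepsilon$. The final centre $c$ is then within $\delta/2$ of a $\delta$-good point $\tilde x$. Since $B(\tilde x,\alpha)\subseteq B(c,\delta)$, the point $c$ is safe, and Lemma 1(iii) applies. The number of queries is at most $J(k+M)$, which has the stated order. □

**Remark 4** (i) The methods of Theorems 1 and 3 use only the sign of $f-q$ and the normal vectors, whereas Theorem 2 allows exact function values.

(ii) We have not determined the logarithmic factor between Theorems 1 and 2. We also do not know whether a deterministic method attains the bound of Theorem 3.
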